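\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb R}
\newcommand{\GL}{\mathrm{GL}^+}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Symp}{\mathrm{Sp}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fsp}{\mathfrak{sp}}
\newcommand{\fgl}{\mathfrak{gl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The strong controllability of state transition matrices\\ under output feedback and under gradient flows}
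\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-varying state feedback can give a controllable linear system any state transition matrix of positive determinant, in arbitrarily short time. We determine exactly when memoryless output feedback $A+BK(t)C$ can do the same. In dimension at least two, it is necessary and sufficient that $(A,B,C)$ be minimal, that $CB\neq0$ and, when there is only one input and one output, that $(CB)(CA^2B)<(CAB)^2$. We also give a finite test for decentralized feedback, which covers all cases except a non-generic family in which every station has a single scalar gain. In contrast, no algorithm decides controllability, or strong controllability, of general bilinear systems. This holds already for gradient flows in $\R^{242}$ whose quadratic potential has two adjustable parameters. For such flows it is even undecidable whether $-I$ is a product of the available positive-definite factors.
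\end{abstract}

\section{Introduction}

A linear gradient flow cannot rotate, but a succession of such flows can. By a theorem of Ballantine \cite{Bal}, five symmetric positive-definite (`positive') factors produce any matrix of positive determinant, and Abdelgalil and Georgiou \cite{AG25} explain this effect through the holonomy of optimal transport. Their motivation is the control of bilinear systems
\begin{equation}\label{eq:sys}
\dot\Phi(t)=(A+U(t))\Phi(t),\qquad \Phi(0)=I,\qquad U(t)\in\cU,
\end{equation}
where $\cU$ is a linear subspace of $\R^{n\times n}$; throughout, $n\ge2$. The system is \emph{strongly controllable} if, for every $T>0$, every element of $\GL(n)$ equals $\Phi(T)$ for some integrable $U(\cdot)$. Completing a program of Brockett \cite{Br07}, they used Ballantine's theorem in \cite{AG24} to prove that state feedback, $U=BK$, is strongly controllable exactly when $(A,B)$ satisfies the Kalman rank condition. Subsequent work treats time-varying plants \cite{LZT} and the factorization of diffeomorphisms \cite{AG26}.

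In these results either every potential is available or the whole state is measured. Here we ask what remains when access to the system is limited. We give two answers.

The first concerns output feedback, possibly decentralized among several stations,
\begin{equation}\label{eq:of}
\dot\Phi(t)=\Big(A+\sum_iB_iK_i(t)C_i\Big)\Phi(t).
\end{equation}
For a single station we characterize strong controllability completely, in terms of the two Kalman conditions and the first three Markov parameters (Corollary~\ref{cor:central}). Thus one input and two outputs generically suffice to assign all $n^2$ entries of $\Phi(T)$, however large $n$ and however small $T$. For several stations we obtain a finite test as well (Theorem~\ref{thm:of}). It leaves out only systems in which $\cU$ is spanned by two or more commuting projections of rank one and, in addition, one of certain coupling coefficients vanishes. Both tests rest on one principle (Theorem~\ref{thm:shear}): if an irreducible system can execute a single one-parameter group of shears instantaneously, then it can reach, in any prescribed time, everything that its Lie algebra permits.

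The second answer concerns gradient flows, where $A$ and $\cU$ are symmetric and each constant control contributes a positive factor. Here no test exists. For a fixed two-dimensional space $\cU$ of diagonal matrices, it is undecidable whether the available factors generate $\GL(n)$, and whether they can do so in arbitrarily short time (Theorem~\ref{thm:und}).

Our enlargement of the set of available directions is the Lie saturate technique of Jurdjevic and Kupka \cite{JK}. The idea of first producing a copy of $\SL(2)$ also comes from their work; see also \cite{dSS}. Their controllability theorem requires a control matrix with distinct eigenvalues, which feedback through a few channels does not provide. The Lie algebra of a scalar feedback loop was identified by Brockett \cite{Br83}. Time-varying output feedback has mostly been studied as a means of stabilization \cite{AM,Br99,Sun}, where time is unlimited. We make essential use of the theory of San Martin and Tonelli \cite{SM,ST}. That theory also allows unlimited time, and a main task below is to transfer its conclusions to short times.

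On the algorithmic side, Sontag \cite{So} proved that controllability is NP-hard for a class of bilinear systems. Undecidability is known for membership in semigroups generated by matrix exponentials \cite{OPSW}, and for the existence of a common invariant cone \cite{Pr}. We know of no earlier published proof that controllability of \eqref{eq:sys} is undecidable.

Section~\ref{sec:inst} sets up the framework and states the results that we quote. Section~\ref{sec:rot} develops two mechanisms that produce instantaneous rotations. Section~\ref{sec:main} contains the results on output feedback, Section~\ref{sec:und} those on gradient flows, and Section~\ref{sec:rem} lists what is left open.

\section{Instantaneous maps}\label{sec:inst}

We write $E_{ij}=e_ie_j^\top$. A \emph{shear} is a nilpotent matrix of rank one, i.e., a nonzero product $xf$ of a column and a row with $fx=0$. Given a splitting $\R^n=E\oplus E'$, we regard $\fsl(E)$ as a set of $n\times n$ matrices that vanish on $E'$. When $\dim E=2$ we call it a \emph{planar algebra}. System \eqref{eq:sys} is \emph{irreducible} if no subspace other than $0$ and $\R^n$ is invariant under $A$ and $\cU$. This is clearly necessary for strong controllability.

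\subsection{Reachable sets}

Let $\cR_T$ be the set of products
\[
e^{t_l(A+U_l)}\cdots e^{t_1(A+U_1)},\qquad U_j\in\cU,\quad t_j\ge0,\quad \textstyle\sum_jt_j=T.
\]
Let $\fg_0$ be the smallest Lie algebra that contains $\cU$ and is normalized by $A$, and let $G_0$ be its connected group. Every integrable control gives $\Phi(T)\in e^{TA}G_0$, and $\cR_T$ has nonempty interior in this coset for each $T>0$ \cite{JS}. Consequently,
\begin{equation}\label{eq:dense}
\text{if $G_0$ is closed and $\cR_T$ is dense in $e^{TA}G_0$ for all $T>0$, then $\cR_T=e^{TA}G_0$.}
\end{equation}
Indeed, for $\Phi\in e^{TA}G_0$ the set $\Phi\cR_{T/2}^{-1}$ has interior in $e^{TA/2}G_0$, so it meets $\cR_{T/2}$.

Since step functions are dense in $L^1$, strong controllability is therefore equivalent to $\cR_T=\GL(n)$ for all $T>0$. Replacing $A$ by $-A$ replaces $\cR_T$ by $\cR_T^{-1}$, and does not affect this property.

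\subsection{Instantaneous directions}

Let $\cS$ be the closure of the semigroup $\{(t,\Phi):t\ge0,\ \Phi\in\cR_t\}$ in $\R\times\GL(n)$, and set
\[
\cS_0=\{\Phi:(0,\Phi)\in\cS\},\qquad W=\{X:e^{sX}\in\cS_0\text{ for all }s\ge0\},\qquad \fh=W\cap(-W).
\]
Then $\fh$ is the Lie algebra of the closed group $\cS_0\cap\cS_0^{-1}$. It does not change when $A$ is replaced by $-A$ or by $A+aI$.

\begin{lemma}\label{lem:rules}
The set $W$ is a closed convex cone, and $\cU\subset\fh$. Moreover:
\begin{itemize}
\item[i)] $(t,e^{t(A+H)})\in\cS$ for all $H\in\fh$ and $t\ge0$.
\item[ii)] If $\eps_j(g_jAg_j^{-1}+H_j)\to X$, where $\eps_j\searrow0$, $g_j^{\pm1}\in\cS_0$ and $H_j\in\fh$, then $X\in W$.
\item[iii)] If $xf,\,x'f'\in W$ are shears with $(fx')(f'x)<0$, then both belong to $\fh$, and they generate a planar algebra.
\end{itemize}
\end{lemma}

\noindent{\em Proof.}
By the Trotter formula, the pairs $(\tau,X)$ such that $(s\tau,e^{sX})\in\cS$ for all $s\ge0$ form a closed convex cone. This cone contains $(1,A+U)$ for $U\in\cU$, and it is invariant under conjugation by $\cS_0\cap\cS_0^{-1}$. All claims except iii) follow.

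For iii), the two shears generate $\fsl(E)$ for $E=\spn(x,x')$ and $E'=\ker f\cap\ker f'$. Their sum $X\in W$ has nonzero imaginary eigenvalues on $E$. So $e^{sX}$ is periodic and $-X\in W$. Hence $-xf=x'f'-X\in W$, and likewise $-x'f'\in W$.
\hfill$\Box$

\subsection{Linear groups and invariant cones}

We quote two results. The first is Cartan's theorem that a Lie subalgebra of $\fgl(n,\mathbb C)$ which acts irreducibly and contains a matrix of rank one is $\fsl$, $\fgl$, $\fsp$ or $\fsp\oplus\mathbb CI$; see \cite{GQS}. If a real irreducible algebra contains a matrix of rank one, then its commutant is a division algebra that preserves a line. The commutant is therefore $\R$, and the complexification is irreducible. This gives the following.

\begin{prop}\label{prop:cartan}
An irreducible Lie subalgebra of $\fgl(n,\R)$ that contains a matrix of rank one is $\fsl(n)$, $\fgl(n)$, $\fsp(\omega)$ or $\fsp(\omega)\oplus\R I$, for a symplectic form $\omega$.
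\end{prop}

For $n>2$, the rank-one elements of the last two algebras are the shears $\pm x\,\omega(x,\cdot)$. These are determined up to scale by their kernels.

The second result is due to San Martin and Tonelli \cite{SM,ST}. In a connected noncompact simple Lie group $G$ with finite center, a proper subsemigroup with nonempty interior has an orbit inside an open Bruhat cell of $G/P$, for some maximal parabolic subgroup $P$. We use it in the following form. For $G=\SL(n)$, put $\Lambda_k=\bigwedge^k\R^n$, $1\le k<n$. For $G=\Symp(\omega)$, let $\Lambda_k$ be the span of the isotropic decomposable $k$-vectors, $1\le k\le n/2$. These modules are irreducible. A cone is \emph{proper} if it is closed, convex, contains no line, and spans the space.

\begin{prop}\label{prop:cone}
Let $G$ be $\SL(n)$ or $\Symp(\omega)$, let $\cX$ generate its Lie algebra, and let $\Gamma$ be the semigroup generated by $\{e^{tX}:t\ge0,\ X\in\cX\}$. If $\Gamma\ne G$, then $\Gamma$ preserves a proper cone in some $\Lambda_k$.
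\end{prop}

\noindent{\em Proof.}
The semigroup $\Gamma$ is connected and has nonempty interior \cite{JS}. The quoted theorem gives $\xi\in\Lambda_k$ and a linear functional $\eta$ that vanishes nowhere on $\Gamma\xi$. We may take $\eta>0$ there. Let $\cC$ be the closed convex cone generated by $\Gamma\xi$. The subspaces $\cC-\cC\neq0$ and $\cC\cap(-\cC)\subset\ker\eta$ are invariant under $\Gamma$, hence under $G$. By irreducibility, $\cC$ is proper.
\hfill$\Box$

\subsection{The normal form of a channel}

Suppose that $fA^jx=0$ for $0\le j<r-1$ and that $fA^{r-1}x=1$. Then $\spn(x,\dots,A^{r-1}x)$ and $\bigcap_{j<r}\ker fA^j$ are complementary. Using $f,fA,\dots,fA^{r-1}$ as coordinates on the first subspace, we obtain the standard normal form
\begin{equation}\label{eq:nf}
A=\begin{bmatrix}A_0&e_r\ell\\ we_1^\top&Z\end{bmatrix},\qquad A_0=J+\sum_{j=1}^rq_jE_{rj},\qquad x=e_r,\quad f=e_1^\top,
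\end{equation}
where $J=\sum_{j<r}E_{j,j+1}$, $\ell$ is a row and $w$ is a column.

\section{Instantaneous rotation}\label{sec:rot}

\subsection{Chains of integrators}

Under high gain, the channel \eqref{eq:nf} resembles the equation $y^{(r)}=v(t)y$. Fix $r\ge2$ and put $N=E_{r1}$. Let $\fg_J$ be the Lie algebra generated by the $r\times r$ matrices $J$ and $N$, and let $G_J$ be its group. By Proposition~\ref{prop:cartan}, $\fg_J=\fsl(r)$ for odd $r$. For even $r$, both generators preserve the antidiagonal form $\omega(e_j,e_{r+1-j})=(-1)^j$, so $\fg_J=\fsp(\omega)$.

\begin{lemma}\label{lem:chain}
The matrices $e^{t(J+vN)}$, with $t\ge0$ and $v\in\R$, generate $G_J$ as a semigroup.
\end{lemma}

\noindent{\em Proof.}
Otherwise they preserve a proper cone in some $\Lambda_k$. The eigenvalues of $X=J+(-1)^kN$ are the $r$th roots of $(-1)^k$. On $\bigwedge^k\mathbb C^r$, the only eigenvalues of $X$ with maximal real part are
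\[
\mu=\sum_{l=0}^{k-1}e^{i\pi(k-2l)/r}\quad\text{and}\quad\bar\mu,\qquad\text{where }\operatorname{Im}\mu=\sin(\pi k/r)\ne0.
\]
They occur in $\Lambda_k$ in the symplectic case too. There $k\le r/2$, so no two summands of $\mu$ are opposite, and the corresponding eigenvectors span an isotropic subspace. For small $t>0$, the spectral radius of $e^{tX}$ on $\Lambda_k$ is thus not an eigenvalue. This contradicts the Perron--Frobenius theorem for proper cones.
\hfill$\Box$

\medskip
The high-gain limit alone will not suffice, because returning to the original coordinates magnifies errors by a negative power of the small parameter. We need to cancel those errors to high order. Let $A_\eps$ be a traceless matrix polynomial in $\eps$ with constant term $J$, and put $\R_j=\R[\eps]/(\eps^j)$. Let $\Gamma_j\subset\SL(r,\R_j)$ be the semigroup generated by $I$ and by
\begin{equation}\label{eq:jets}
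\exp\big(\tau(\eps)(A_\eps+vN)\big),\qquad v\in\R,\quad \tau\in\R_j,\quad\tau(0)>0.
\end{equation}
The group $\widehat\Gamma_j$ generated by $\Gamma_j$ is the connected Lie group whose Lie algebra is generated, over $\R_j$, by $A_\eps$ and $N$. The semigroup $\Gamma_j$ has nonempty interior in it \cite{JS}.

\begin{lemma}\label{lem:jets}
$\Gamma_j=\widehat\Gamma_j$ for every $j\ge1$.
\end{lemma}

\noindent{\em Proof.}
The case $j=1$ is Lemma~\ref{lem:chain}. Assume the claim for $j$. Then every $\gamma\in\Gamma_{j+1}$ has a companion $\gamma'\in\Gamma_{j+1}$ with $\gamma\gamma'=I+\eps^jY_\gamma$. Put
\[
L=\{Y:I+\eps^jY\in\Gamma_{j+1}\},\qquad \widehat L=\{Y:I+\eps^jY\in\widehat\Gamma_{j+1}\}.
\]
It suffices to show that the additive semigroup $L$ equals the group $\widehat L$, for then each $\gamma$ is invertible in $\Gamma_{j+1}$.

We have $\fg_J\subset\widehat L\subset\fsl(r)$, and $\widehat L$ is invariant under conjugation by $G_J$. The module $\fsl(r)/\fg_J$ is either zero or irreducible and nontrivial. In the latter case the tangent spaces of any nonzero orbit span it, so finite sums of points of the orbit fill an open set. Hence $\widehat L$ is one of the vector spaces $\fg_J$ and $\fsl(r)$. If $\gamma$ is interior to $\Gamma_{j+1}$, so is $\gamma\gamma'$. Therefore $L$ has an interior point in $\widehat L$.

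Let $\cC$ be the closed convex cone generated by $L$. Any $g\in G_J$ is the constant term of some $\gamma\in\Gamma_{j+1}$. For $Y\in L$ and $p\in\mathbb N$,
\[
\gamma(I+\eps^jY)^p\gamma'=I+\eps^j(p\,gYg^{-1}+Y_\gamma).
\]
Letting $p\to\infty$ shows that $\cC$ is $G_J$-invariant. Next, for $\gamma=\exp A_\eps$ and any real $a$,
\[
\exp\big((1+a\eps^j)A_\eps\big)\gamma'=I+\eps^j(aJ+Y_\gamma).
\]
Thus $\pm J\in\cC$, and $\fg_J\subset\cC$ because $\fg_J$ is simple.

We claim that $\cC=\widehat L$. Only the symplectic case needs an argument. Let $\eta$ be a linear functional that is nonnegative on $\cC$, so that it vanishes on $\fg_J$. The average of any $Y\in\cC$ under the maximal compact subgroup $\mathrm U(r/2)$ is traceless and commutes with that subgroup. It is therefore a multiple of the complex structure, and lies in $\fg_J$. So the continuous nonnegative function $g\mapsto\eta(gYg^{-1})$ has mean zero, and $\eta(Y)=0$. As $\cC$ has interior, $\eta$ vanishes on $\widehat L$, which proves the claim.

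A dense convex cone is the whole space. Hence an interior point of $L$ can be written as $-\sum a_iY_i$ with $Y_i\in L$ and $a_i>0$. After moving the point slightly, we may take the $a_i$ rational. Multiplying by a common denominator $d$ and adding $\sum da_iY_i\in L$, we find that $0$ is interior to $L$. Thus $L=\widehat L$.
\hfill$\Box$

\subsection{Rotation from a shear}

\begin{lemma}\label{lem:seed}
If $\fh$ contains a shear $xf$ such that $fA^jx\ne0$ for some $j$, then $\fh$ contains a planar algebra.
\end{lemma}

\noindent{\em Proof.}
Rescale $x$, and use \eqref{eq:nf}, in which $r\ge2$ and $xf=N$. By first adding a multiple of $I$ to $A$, we may assume that $\trace A_0=0$. Let $D=\diag(\eps^{\,i-(r+1)/2})_{i=1}^r$ and $\widetilde D=D\oplus I$. Then $A_\eps:=\eps DA_0D^{-1}$ is a traceless polynomial with constant term $J$, and
\begin{equation}\label{eq:scaled}
\eps\widetilde D(A+\eps^{-r}vN)\widetilde D^{-1}=\begin{bmatrix}A_\eps+vN&\eps^{(r+1)/2}e_r\ell\\ \eps^{(r+1)/2}we_1^\top&\eps Z\end{bmatrix}.
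\end{equation}

Let $g$ be lower triangular, so that $DgD^{-1}$ is a polynomial in $\eps$. We claim that
\begin{equation}\label{eq:transfer}
DgD^{-1}\in\widehat\Gamma_r\pmod{\eps^r}\quad\Longrightarrow\quad g\oplus I\in\cS_0.
\end{equation}
By Lemma~\ref{lem:jets}, some finite product of factors \eqref{eq:jets}, with parameters $\tau_i,v_i$, equals $DgD^{-1}+O(\eps^r)$. Let $\Phi_\eps$ be the corresponding product of the matrices $\exp(\eps\tau_i(\eps)(A+\eps^{-r}v_iN))$. By Lemma~\ref{lem:rules}.i), $(\eps\sum\tau_i(\eps),\Phi_\eps)\in\cS$ for small $\eps>0$. The off-diagonal blocks in \eqref{eq:scaled} affect the diagonal blocks of the product only at second order, so
\[
\widetilde D\Phi_\eps\widetilde D^{-1}=\begin{bmatrix}DgD^{-1}+O(\eps^r)&O(\eps^{(r+1)/2})\\ O(\eps^{(r+1)/2})&I+O(\eps)\end{bmatrix}.
\]
Undoing the conjugation magnifies the first block by at most $\eps^{-(r-1)}$, and the off-diagonal blocks by at most $\eps^{-(r-1)/2}$. Hence $\Phi_\eps\to g\oplus I$, which proves \eqref{eq:transfer}.

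Assign to a Lie monomial $P$, of degree $a$ in its first argument and $b$ in its second, the weight $d=a-(r-1)b$. Then
\[
P(A_\eps,N)=\eps^dDP(A_0,N)D^{-1},
\]
and $P(J,N)$ is supported on the entries $(i,i+d)$. Put $k=\lfloor r/2\rfloor$. The matrices $H_0=E_{kk}-E_{k+1,k+1}$ and $F_0=E_{k+1,k}$ lie in $\fg_J$. They are therefore combinations of monomials in $(J,N)$ of weights $0$ and $-1$, respectively. Evaluate the same combinations at $(A_0,N)$ to get $H$ and $F$. The polynomials
\[
DHD^{-1}=H_0+O(\eps),\qquad DFD^{-1}=\eps F_0+O(\eps^2)
\]
lie in the Lie algebra of $\widehat\Gamma_r$. In particular, $H$ is lower triangular with diagonal $H_0$, and $F$ is strictly lower triangular with first subdiagonal $F_0$. By \eqref{eq:transfer}, applied to $e^{sH}$ and $e^{sF}$ for $s\in\R$, both matrices belong to $\fh$ when extended by zero.

The eigenvalues $\pm1$ of $H$ are simple, and all others are zero. Let $x_\pm f_\pm$ be the spectral projections for $\pm1$. By triangularity we may take $x_+$ and $x_-$ to be $e_k$ and $e_{k+1}$ plus later basis vectors of $\R^r$. Likewise, $f_+$ and $f_-$ are $e_k^\top$ and $e_{k+1}^\top$ plus earlier ones. Hence $f_+Ax_-=1$ and $f_-Fx_+=1$. As $s\to\infty$,
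\[
e^{-2s}e^{sH}Ae^{-sH}\to x_+f_-\in W,\qquad e^{-2s}e^{-sH}Fe^{sH}\to x_-f_+\in\fh.
\]
Now apply Lemma~\ref{lem:rules}.iii) to $x_+f_-$ and $-x_-f_+$.
\hfill$\Box$

\subsection{Rotation from a conflict of signs}

\begin{lemma}\label{lem:conflict}
Let $\cX\subset W\cap\fsl(E)$ consist of matrices of square zero and act irreducibly on $E$. Suppose that
\begin{itemize}
\item[i)] in some basis of $E$, the family $\cX$ contains positive multiples of $E_{21}$, $E_{32}$ and $E_{13}$;
\item[ii)] some product of elements of $\cX$ is a negative multiple of a nonzero projection.
\end{itemize}
Then $\fsl(E)\subset\fh$.
\end{lemma}

\noindent{\em Proof.}
The Lie algebra generated by $\cX$ contains $E_{21}$ and $E_{31}$, which have the same kernel. By Proposition~\ref{prop:cartan} it is $\fsl(E)$. If the conclusion fails, Proposition~\ref{prop:cone} gives a proper cone $\cC\subset\bigwedge^kE$, with $1\le k<\dim E$, that is preserved by all $e^{tX}$, $t\ge0$, $X\in\cX$.

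No proper cone is preserved by $-\Pi$ for a nonzero projection $\Pi$. It would also be preserved by $(-\Pi)^2=\Pi$, and this forces $\Pi\cC=0$. If $k=1$, each $X=\lim_{t\to\infty}e^{tX}/t$ preserves $\cC$, which contradicts ii).

Let $k\ge2$. For a shear $X$, the matrix $e^{tX}$ acts on $\bigwedge^kE$ as $I+tX^{[k]}$, where $X^{[k]}$ is the induced derivation. Hence $E_{13}^{[k]}E_{21}^{[k]}E_{32}^{[k]}$ preserves $\cC$. For a wedge $\zeta$ of $k-2$ basis vectors other than $e_1,e_2,e_3$, its three factors act as
\[
e_1\wedge e_2\wedge\zeta\mapsto e_1\wedge e_3\wedge\zeta\mapsto e_2\wedge e_3\wedge\zeta\mapsto e_2\wedge e_1\wedge\zeta.
\]
The product annihilates all other basis $k$-vectors. It is thus the negative of a nonzero projection, again a contradiction.
\hfill$\Box$

\section{Strong controllability under output feedback}\label{sec:main}

\subsection{One shear suffices}

\begin{thm}\label{thm:shear}
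Let \eqref{eq:sys} be irreducible and suppose that $\fh$ contains a shear. This holds, in particular, if the Lie algebra generated by $\cU$ contains one. Then $\fh=\fg_0$ is one of the four algebras of Proposition~\ref{prop:cartan}, and
\[
\cR_T=e^{TA}G_0\qquad\text{for every }T>0.
\]
\end{thm}

\noindent{\em Proof.}
We first construct an ideal $\mathfrak i$ of $\fh$ that contains a shear and is normalized by $A$.

Suppose that every shear $xf\in\fh$ satisfies $fA^jx=0$ for all $j$. Let $\mathfrak i$ be the span of the shears in $\fh$. It is invariant under conjugation by $\exp\fh$, so it is an ideal. Given a shear $xf\in\fh$, put $V=\spn\{A^jx:j\ge0\}$ and $\mathfrak m=\{X:\im X\subset V\subset\ker X\}$. For $X\in\mathfrak m$ we have $[X,A]\in\mathfrak m$ and $e^{sX}Ae^{-sX}=A+s[X,A]$. By Lemma~\ref{lem:rules}.ii), with $s\to\pm\infty$, the space $\fh\cap\mathfrak m$ is normalized by $A$. So the shears $e^{tA}xfe^{-tA}$ lie in $\fh$, and differentiation gives $[A,xf]\in\mathfrak i$.

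In the opposite case, $\fh$ contains a planar algebra by Lemma~\ref{lem:seed}. Let $\mathfrak i$ be the span of all planar algebras in $\fh$, which is again an ideal. Let $\fsl(E)$ be one of them, and write $A$ in blocks with respect to $E\oplus E'$. The matrix
\[
L(g)=\begin{bmatrix}0&gA_{12}\\A_{21}\operatorname{adj}g&0\end{bmatrix}
\]
is linear in the $2\times2$ matrix $g$. For $g\in\SL(E)$,
\[
gAg^{-1}\equiv A-L(I)+L(g)\pmod{\fsl(E)}.
\]
Every $g$ of rank one is a limit of matrices $\eps_jg_j$ with $g_j\in\SL(E)$ and $\eps_j\searrow0$. By Lemma~\ref{lem:rules}.ii), $L(\pm g)\in W$ for such $g$, and by linearity $L(I)\in\fh$. For $X\in\fsl(E)$ we conclude that $[X,A]\in\fsl(E)+[X,L(I)]\subset\mathfrak i$.

In either case $\mathfrak i$ is a noncentral ideal of the Lie algebra $\fg$ generated by $A$ and $\fh$. Proposition~\ref{prop:cartan} applies to $\fg$, so $[\fg,\fg]\subset\mathfrak i\subset\fh$. The algebra $\fg_0$ is normalized by $A$ and by every $\cR_t$, hence by $\cS_0$. So it is also an ideal of $\fg$. It does not consist of scalars, since otherwise $\fh$ would. Thus it contains $[\fg,\fg]$, and by minimality
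\[
\fg_0=[\fg,\fg]+\cU\subset\fh.
\]
So $\fg_0$ is one of the four algebras, $G_0$ is closed, and $\cS_0=G_0$. Finally, $e^{(T-t)A}\cR_t\subset\cR_T$ for $t\le T$. Hence the closure of $\cR_T$ contains $e^{TA}\cS_0$, and \eqref{eq:dense} applies.
\hfill$\Box$

\subsection{An obstruction for long negative loops}

Most failures of strong controllability below come from a positive entry of $\Phi$ or of $\Phi^{-1}$. A negative loop needs a different argument, since its output may change sign many times in a short interval. The next lemma is a short-time, perturbed form of the sign rule for monotone cyclic feedback systems \cite{MS}.

\begin{lemma}\label{lem:loop}
Let $\cU=\R E_{11}$ and $A=\left[\begin{smallmatrix}a&c\\b&A'\end{smallmatrix}\right]$. Suppose that the first nonzero term of $cb,\ cA'b,\ c(A')^2b,\dots$ is $\kappa=c(A')^{r-1}b<0$, with $r\ge3$. Then \eqref{eq:sys} is not strongly controllable.
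\end{lemma}

\noindent{\em Proof.}
Apply \eqref{eq:nf} to $(A',b,c/\kappa)$, and absorb $a$ into the control $u$, which we take piecewise constant. The first column $(y,\xi,\zeta)$ of $\Phi$ starts at $(1,0,0)$ and obeys
\[
\dot y=uy-|\kappa|\xi_1,\qquad\dot\xi=A_0\xi+e_r(y+\ell\zeta),\qquad\dot\zeta=w\xi_1+Z\zeta.
\]
For small $t$ factor $e^{tA_0}=L(t)V(t)$, with $L$ lower triangular and $V$ unit upper triangular, and put $x=L^{-1}\xi$. The matrix $\dot VV^{-1}=L^{-1}A_0L-L^{-1}\dot L$ is strictly upper triangular and vanishes above the first superdiagonal. Therefore
\[
\dot y=uy-p_0x_1,\qquad \dot x_i=p_ix_{i+1}\quad(1\le i<r),\qquad\dot x_r=p_ry+\varphi.
\]
Here $\varphi=p_r\ell\zeta$, and the $p_i(t)$ are smooth, positive and independent of $u$, with $p_i(0)=1$ for $i\ge1$.

Put $R(t)=\max_{[0,t]}|x_2|$. Choose $C>0$ so that, on each interval of length $\Delta$ near $0$, the minimum of $p_1/p_2$ is at least $1-C\Delta$ times its maximum. Take $T>0$ so small that, for every control,
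\[
(C+2)T\le\tfrac12,\qquad p_i\le2\ \ (i\ge1),\qquad|\varphi(t)|\le R(t)\qquad\text{on }[0,T].
\]
The last requirement can be met because $|x_1(t)|\le2TR(t)$ and $\zeta$ is driven by $x_1$ alone.

\emph{Step 1: one swing.} Let $[\alpha,\beta]\subset[0,T]$ have length $\Delta>0$. Suppose that $\dot z_i=p_iz_{i+1}$ for $i<r$, that $z_r$ is nondecreasing, that $z(\alpha)\le0$ entrywise, and that $z_1(\beta)\ge0$. We claim that
\begin{equation}\label{eq:swing}
z_r(\beta)\ge\dots\ge z_2(\beta)\ge(1-C\Delta)\max_{[\alpha,\beta]}|z_2|.
\end{equation}
Once any $z_i$ is positive, it is nondecreasing from then on. This follows by downward induction, because $z_{i+1}$ must have been positive at an earlier time. Let $-\mu\le0$ be the minimum of $z_2$, and let $\tau$ be the last time it is attained. Then $z_2\le0$ on $[\alpha,\tau]$, so $z_1(\tau)\le0$.

If $\tau=\beta$, then $z_1(\beta)\ge0$ forces $z_2\equiv0$, hence $z_i\equiv0$ for $i\ge2$, and \eqref{eq:swing} holds. Otherwise $z_3$ is positive and nondecreasing on $(\tau,\beta]$. There $z_2$ is a convex function of $\theta=\int_\tau^tp_2\big/\int_\tau^\beta p_2$, and $z_1(\beta)\ge z_1(\tau)$ gives
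\[
0\le\int_0^1\frac{p_1}{p_2}\,z_2\,d\theta\le\int_0^1\frac{p_1}{p_2}\big(\theta z_2(\beta)-(1-\theta)\mu\big)\,d\theta.
\]
Thus $z_2(\beta)\ge(1-C\Delta)\mu$. Moreover $z_2(\beta)>-\mu$, so $z_2(\beta)$ is positive and is the maximum of $z_2$. Lastly, $z_i(\beta)>0$ implies $z_i(\beta)\le2\Delta\max z_{i+1}\le z_{i+1}(\beta)$. This proves \eqref{eq:swing}.

\emph{Step 2: many swings.} Suppose that $y(T)=0$. Since $y$ is piecewise analytic, there are $0=s_0<\dots<s_l=T$ such that, for $j\ge1$, we have $(-1)^{j-1}y\ge0$ on $[s_{j-1},s_j]$ and $y(s_j)=0$. The left derivative of $y$ at $s_j$ shows that $(-1)^{j-1}x_1(s_j)\ge0$. We prove by induction that
\begin{equation}\label{eq:swings}
(-1)^{j-1}x_i(s_j)\ge\big(1-(C+2)s_j\big)R(s_j),\qquad2\le i\le r.
\end{equation}
This is trivial for $j=0$. For the inductive step we may assume, by changing all signs, that $y\ge0$ on $[\alpha,\beta]=[s_{j-1},s_j]$. Then $x(\alpha)\le0$.

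Let $\delta$ solve $\dot\delta_i=p_i\delta_{i+1}$ for $i<r$ and $\dot\delta_r=R(\beta)$, with $\delta(\alpha)=0$. Then $0\le\delta_i\le\Delta R(\beta)$, and $z=x+\delta$ satisfies the hypotheses of Step 1. Writing $\nu=\max_{[\alpha,\beta]}|x_2|\le R(\beta)$, we get
\[
x_i(\beta)\ge\nu-(C+2)\Delta R(\beta),\qquad 2\le i\le r.
\]
Either $R(\beta)=\nu$, or $R(\beta)=R(\alpha)$. Since $\nu\ge|x_2(\alpha)|$, in both cases $\nu\ge(1-(C+2)\alpha)R(\beta)$. This gives \eqref{eq:swings}.

Now $R(T)>0$, since otherwise $x_1\equiv0$ and $y$ could not vanish. So $y(T)=0$ implies $x_2(T)\ne0$. As $n\ge4$, some nonzero vectors cannot be the first column of $\Phi(T)$.
\hfill$\Box$

\subsection{The criterion}

Consider \eqref{eq:of}, with all $B_i,C_i\ne0$. Draw an edge $j\to i$ when $C_i(sI-A)^{-1}B_j\not\equiv0$. The system is irreducible if and only if the stations are jointly controllable, are jointly observable, and form a strongly connected graph; these are the conditions used in \cite{AM}. Indeed, an $A$-invariant subspace $V$ is invariant under $\cU$ exactly when $C_iV\neq0$ implies $\im B_i\subset V$ for each $i$. Under the three conditions, a nonzero such $V$ contains one $\im B_i$, then all of them, and so equals $\R^n$. Conversely, the controllable subspace and the unobservable subspace are invariant. So is the subspace controllable from any set of stations that no edge leaves.

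We say that \eqref{eq:of} is of \emph{diagonal type} if, in some basis,
\[
\cU=\{\diag(u_1,\dots,u_m,0,\dots,0)\}.
\]
Once repeated stations are discarded, this means that all $B_i,C_i$ have rank one, that $C_iB_i\ne0$, and that $C_iB_j=0$ for $i\ne j$. In this basis we write
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad A_{11}=(a_{ij})\in\R^{m\times m},\qquad M=A_{12}A_{21}.
\]
When $m=n$, all conditions on $M$ below are to be omitted.

\begin{thm}\label{thm:of}
Let \eqref{eq:of} be irreducible.
\begin{itemize}
\item[a)] If it is not of diagonal type, then $\cR_T=e^{TA}G_0$ for all $T>0$. It is strongly controllable if some $C_iB_i\ne0$. Otherwise $G_0$ is $\SL(n)$ or a symplectic group.
\item[b)] If it is of diagonal type with $m=1$, then it is strongly controllable if and only if $M<0$.
\item[c)] Let it be of diagonal type with $m\ge2$. Assume that the off-diagonal entries of $A_{11}$ and all entries of $M$ are nonzero. Then it is strongly controllable if and only if there are no signs $\tau,\sigma_1,\dots,\sigma_m\in\{\pm1\}$ with
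\begin{equation}\label{eq:signs}
\tau\sigma_i\sigma_ja_{ij}>0\quad(i\ne j),\qquad\sigma_i\sigma_jM_{ij}>0\quad(\text{all }i,j).
\end{equation}
\end{itemize}
\end{thm}

\noindent{\em Proof.}
If some $C_iB_i\ne0$, then $\cU$ contains a projection of rank one. Of the four algebras in Proposition~\ref{prop:cartan}, only $\fgl(n)$ contains such a matrix. In that case Theorem~\ref{thm:shear} shows that the system is strongly controllable as soon as $\fh$ contains a shear. If all $C_iB_i=0$, then $\fg_0$ is traceless.

a) Suppose that the Lie algebra generated by $\cU$ contains no shear. Since $\cU$ is spanned by matrices of rank one, it is then spanned by projections of rank one. For two of them, $P$ and $Q$, the matrices $PQ(I-P)$ and $(I-P)QP$ are eigencomponents of $Q$ under $\operatorname{ad}P$, so they lie in that Lie algebra. Each is zero or a shear, so both vanish, and $P$ and $Q$ commute. The system is thus of diagonal type. In every other case Theorem~\ref{thm:shear} applies.

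We make two observations for b) and c). Let $b_j$ be the columns of $A_{21}$ and $c_i$ the rows of $A_{12}$, padded with zeros to length $n$. First,
\begin{equation}\label{eq:edges}
a_{ij}E_{ij}\ \ (i\ne j),\qquad b_je_j^\top,\qquad e_ic_i\qquad\text{all belong to }W.
\end{equation}
Indeed, regard each of the first $m$ coordinates as a block, and the remaining coordinates as one more block. Choose $H\in\cU$ to be largest on exactly one block and smallest on exactly one other. The corresponding block of $A$ dominates $e^{sH}Ae^{-sH}$ as $s\to\infty$, and Lemma~\ref{lem:rules}.ii) applies.

Second, the first $m$ entries $y$ of $\Phi e_1$ satisfy
\begin{equation}\label{eq:volterra}
\dot y=(A_{11}+\diag u)y+\int_0^th(t-s)y(s)\,ds,\qquad h(t)=A_{12}e^{tA_{22}}A_{21}.
\end{equation}
Suppose that $a_{ij}\ge0$ for $i\ne j$ and that $h\ge0$ entrywise on $[0,T]$. Successive approximation then gives $\Phi_{11}(T)>0$ for every control, and strong controllability fails.

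b) If $M=c_1b_1<0$, apply Lemma~\ref{lem:rules}.iii) to $b_1e_1^\top$ and $e_1c_1$. Now let $M\ge0$. By irreducibility $h\not\equiv0$, so $h(t)\sim\kappa t^{r-1}/(r-1)!$ as $t\to0$, with $\kappa\ne0$. If $\kappa>0$, then \eqref{eq:volterra} gives the obstruction. Replacing $A$ by $-A$ multiplies $\kappa$ by $(-1)^{r-1}$, which settles even $r$. There remains the case of $\kappa<0$ and odd $r\ge3$, which is Lemma~\ref{lem:loop}.

c) If \eqref{eq:signs} holds, replace $A$ by $\tau A$ and $e_i$ by $\sigma_ie_i$, and use \eqref{eq:volterra}. Conversely, suppose that $\fh$ contains no shear. By \eqref{eq:edges} and Lemma~\ref{lem:rules}.iii), we have $a_{ij}a_{ji}>0$ for $i\ne j$, and $M_{ii}>0$.

Let $m\ge3$. After replacing $A$ by $-A$ if necessary, and changing signs of basis vectors, we have $a_{21},a_{32},a_{13}>0$. Apply Lemma~\ref{lem:conflict} on $E=\spn(e_1,\dots,e_m)$ to the matrices $a_{ij}E_{ij}$. It shows that the product of the $a_{ij}$ around any cycle is positive. So further sign changes make all $a_{ij}$, $i\ne j$, positive. Suppose that some $M_{ij}<0$. Enlarge $E$ by $b_j$, taking as complement the common kernel of $e_1^\top,\dots,e_m^\top,c_i$. Enlarge the family by $b_je_j^\top$ and $e_ic_i$. It remains irreducible, and
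\[
E_{ji}(e_ic_i)(b_je_j^\top)=M_{ij}E_{jj}.
\]
Lemma~\ref{lem:conflict} now puts a shear in $\fh$, a contradiction. Hence \eqref{eq:signs} holds.

Let $m=2$, and arrange that $a_{12},a_{21}>0$. If $n=2$ we are done. If $M_{12}$ and $M_{21}$ have the same sign $\tau$, then \eqref{eq:signs} holds with $\sigma=(1,\tau)$. Otherwise, say, $M_{12}>0>M_{21}$, so that $\det M>0$. The matrices \eqref{eq:edges} then act irreducibly on $E=\spn(e_1,e_2,b_1,b_2)$, and vanish on the common kernel of $e_1^\top,e_2^\top,c_1,c_2$, which is a complement of $E$. The matrices $E_{21},\,b_2e_2^\top,\,e_1c_1$ satisfy i) of Lemma~\ref{lem:conflict} in the basis $e_1,\,e_2,\,b_2,\,M_{12}b_1-M_{11}b_2$. The identity $E_{12}(e_2c_2)(b_1e_1^\top)=M_{21}E_{11}$ gives ii). This is again a contradiction.
\hfill$\Box$

\medskip
A single station is of diagonal type exactly when $B$ and $C$ have rank one and $CB\ne0$. We may then take $B$ to be a column and $C$ a row, and $M=\big((CB)(CA^2B)-(CAB)^2\big)/(CB)^2$. Cases a) and b) therefore exhaust all possibilities.

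\begin{cor}\label{cor:central}
For $n\ge2$, the system $\dot\Phi=(A+BK(t)C)\Phi$ is strongly controllable if and only if $(A,B)$ is controllable, $(A,C)$ is observable, $CB\ne0$, and one of the following holds:
\begin{itemize}
\item[a)] $\rank B\ge2$ or $\rank C\ge2$;
\item[b)] $B$ and $C$ have rank one and, reduced to a column and a row, satisfy $(CB)(CA^2B)<(CAB)^2$.
\end{itemize}
\end{cor}

\begin{remark}
The choice $C=I$ recovers the theorem of \cite{AG24}. When the triple is minimal and $CB=0$, Theorem~\ref{thm:of}.a) shows that a short horizon imposes no constraint of its own. The only restrictions on $\Phi(T)$ are its determinant and, possibly, a symplectic form that it must preserve up to scale.
\end{remark}

\section{Factorization into prescribed positive factors}\label{sec:und}

We now let one gain act on many coordinates at once. Consider
\begin{equation}\label{eq:grad}
\dot\Phi=\big(A+u_1(t)D_1+u_2(t)D_2\big)\Phi,
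\end{equation}
with $A$ symmetric and $D_1,D_2$ diagonal. This is the gradient flow of a quadratic potential with two adjustable parameters. Its steps $\exp t(A+u_1D_1+u_2D_2)$, $t\ge0$, are positive matrices, which we call the \emph{available factors}.

\begin{thm}\label{thm:und}
There are diagonal integer matrices $D_1,D_2$ of size $n=242$ such that each of the following properties of a symmetric integer matrix $A$ is undecidable:
\begin{itemize}
\item[a)] system \eqref{eq:grad} is strongly controllable;
\item[b)] every matrix of positive determinant is a product of available factors;
\item[c)] $-I$ is a product of available factors;
\item[d)] the flow can steer any nonzero vector to any other;
\item[e)] the flow can transport $N(0,I)$ to any centered non-degenerate Gaussian distribution.
\end{itemize}
\end{thm}

\noindent{\em Proof.}
An instance of Post's correspondence problem consists of pairs $(p_a,q_a)$ of words in the digits $1,2$. It is solvable if $p_{a_1}\cdots p_{a_l}=q_{a_1}\cdots q_{a_l}$ for some nonempty sequence of indices. Solvability is undecidable for seven pairs \cite{MSe}. From such an instance we construct $A$ so that a)--e) all hold if it is solvable, and all fail if it is not.

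\emph{Step 1: encoding by signs.} We use the usual matrix encoding \cite{Pa} and tensor square \cite{BC}, with additional blocks that allow for transposes. Let $\bar p$ be the value of the word $p$ in base three, and put
\[
Q_a=\begin{bmatrix}3^{|p_a|}&0&\bar p_a\\0&3^{|q_a|}&\bar q_a\\0&0&1\end{bmatrix},\qquad\alpha=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\beta=\begin{bmatrix}1\\-1\\0\end{bmatrix}.
\]
For $l\ge1$, the integer $\beta^\top Q_{a_l}\cdots Q_{a_1}\alpha$ vanishes exactly for solutions. On $\R^{13}$ define
\[
S_a=(Q_a\otimes Q_a)\oplus\begin{bmatrix}1&1\\0&1\end{bmatrix}\oplus1\oplus0,\qquad b=(\alpha\otimes\alpha,\,e_1,\,1,\,1),\qquad c=(\beta\otimes\beta,\,e_2,\,-1,\,1).
\]
Let $S$ be a word of length $l\ge0$ in the $S_a$ and $S_a^\top$, and let $Q$ be the same word in the $Q_a$ and $Q_a^\top$. Then
\[
c^\top Sb=(\beta^\top Q\alpha)^2+k-1+\delta_{l0},
\]
where $k$ is the $(2,1)$ entry of the $2\times2$ block of $S$. This entry is zero if no transposed letter occurs, and is a positive integer otherwise. Hence $c^\top Sb<0$ for some word if and only if the instance is solvable.

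Choose an integer $\lambda\ge\max_a\|S_a\|$ and put $\widehat S_a=S_a\oplus\lambda I_2$. Define
\[
v_1=(b,3,0),\qquad v_2=(c,0,3),\qquad v_{2+j}=(e_j,3,3)\quad(1\le j\le13).
\]
The entries of $b$ and $c$ sum to $4$ and $1$, so subtracting multiples of $v_3,\dots,v_{15}$ reduces $v_1$ and $v_2$ to $(0,-9,-12)$ and $(0,-3,0)$. The $v_i$ therefore form a basis of $\R^{15}$. Since $\|b\|,\|c\|<3$, every word $\widehat S$ in the $\widehat S_a$ and their transposes, including the empty one, satisfies
\begin{equation}\label{eq:pairings}
v_i^\top\widehat Sv_j>0\quad\text{if }\{i,j\}\ne\{1,2\},\qquad v_2^\top\widehat Sv_1=v_1^\top\widehat S^\top v_2=c^\top Sb.
\end{equation}

\emph{Step 2: the potential.} Form a graph with $17$ scalar vertices $1,\dots,17$, each carrying a copy of $\R$, and $15$ vertices $V$, $V_a$, $V_a'$ $(1\le a\le7)$, each carrying a copy of $\R^{15}$. The total dimension is $17+225=242$, and we list the scalar coordinates first. The edges and their linear maps are:
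\begin{itemize}
\item seven triangles $V\to V_a\to V_a'\to V$, with maps $\widehat S_a,\ I,\ I$;
\item fifteen bridges $i\to V$, with maps $v_i$, for $1\le i\le15$;
\item the triangle $1\to16\to17\to1$, with maps $1,1,1$.
\end{itemize}
Each reversed edge carries the transposed map. For a directed edge $e$, let $X_e$ be its map, extended by zero to $\R^{242}$. Then $X_e^2=0$, and $A=\sum_eX_e$ is a symmetric integer matrix.

The $X_e$ act irreducibly. Going forth and back along a suitable edge gives a positive multiple of the projection onto any chosen vertex. So an invariant subspace is the sum of its parts at the vertices. The identity edges match the parts at $V,V_a,V_a'$, and also those at $1,16,17$. Since the $v_i$ span, a nonzero invariant subspace contains some scalar vertex $i\le15$. Since $v_3^\top v_j>0$ for all $j$, it contains vertex $3$, then all scalar vertices, and then everything.

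\emph{Step 3: the controls.} Let $\varrho=e^{2\pi\mathrm i/3}$ and $\zeta=(3+\varrho)/(3+\bar\varrho)$. This element of $\mathbb Q(\varrho)$ has modulus one and is not a root of unity. The graph consists of $8$ triangles and $15$ bridges, and it has no other cycles. Number these $23$ pieces. We can place the vertices $\nu$ at points $w_\nu\in\mathbb Q(\varrho)$ so that the $j$th piece has side $\zeta^j$ if it is a bridge, and sides $\zeta^j,\varrho\zeta^j,\varrho^2\zeta^j$ if it is a triangle. The displacements $d_e$ along directed edges are then distinct complex numbers of modulus one.

Write $w_\nu=w_\nu'+w_\nu''\varrho$ with rational coefficients, and let $D_1,D_2$ act at $\nu$ as the scalars $w_\nu',w_\nu''$. Translate the picture so that $\trace D_1\ne0$, and multiply $D_1,D_2$ by a common denominator. These matrices do not depend on the instance.

For each directed edge $e$, the matrix $H$ that acts at $\nu$ as $\operatorname{Re}(\bar d_ew_\nu)$ lies in $\cU=\spn(D_1,D_2)$. As $s\to\infty$,
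\[
e^{-s}e^{sH}Ae^{-sH}=\sum_{e'}\exp\big(s(\operatorname{Re}(\bar d_ed_{e'})-1)\big)X_{e'}\longrightarrow X_e.
\]
By Lemma~\ref{lem:rules}.ii), every $X_e$ belongs to $W$.

\emph{Step 4: the two alternatives.} Suppose that the instance is solvable, and choose a word with $v_2^\top\widehat Sv_1<0$. Walk from vertex $1$ to $V$, around the triangles that spell this word, and then along $V\to2\to V\to3\to V\to1$. By \eqref{eq:pairings}, the product of the $X_e$ along this walk is a negative multiple of $E_{11}$. The scalar triangle supplies condition i) of Lemma~\ref{lem:conflict}, so $\fsl(n)\subset\fh$. Together with $D_1\in\fh$ this gives $\fh=\fgl(n)$. By Theorem~\ref{thm:shear}, $\cR_T=\GL(n)$ for all $T>0$. Since $n$ is even, a)--e) all hold.

Suppose that the instance is not solvable. By \eqref{eq:pairings}, the product of the maps along any walk between scalar vertices is nonnegative. Expand $\Phi(T)$ in its variation-of-constants series in powers of $A$. The transition matrix of $u_1D_1+u_2D_2$ acts at each vertex as a positive scalar. So, for scalar vertices $i,j$, the entry $\Phi_{ij}(T)$ is a sum of such walk products with nonnegative coefficients, and the empty walk contributes a positive term when $i=j$. Hence
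\[
\Phi_{11}(T)>0,\qquad\Phi_{12}(T)\ge0
\]
for every $T$ and every integrable control. The first inequality rules out a)--d). By symmetry, $\Phi^\top$ is produced by running the control in reverse order, so $\Phi\Phi^\top$ is also reachable. The second inequality then excludes every covariance with a negative $(1,2)$ entry, and rules out e).
\hfill$\Box$

\section{Concluding remarks}\label{sec:rem}

The two halves of this paper differ in what a single gain does. Under output feedback each gain acts through a matrix of rank one. In the cases covered by Theorem~\ref{thm:of}, the existence of an instantaneous rotation can then be read from a few Markov parameters, and one such rotation gives access to the whole group. When a gain acts on many coordinates at once, the signs that decide the matter belong to arbitrarily long matrix products. So Ballantine's theorem has no algorithmic counterpart for prescribed affine families of potentials.

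Three questions are not settled here. First, Theorem~\ref{thm:of} does not decide systems of diagonal type with $m\ge2$ in which an off-diagonal entry of $A_{11}$, or an entry of $M$, vanishes. Second, our proofs give no explicit bounds on the gains or on the number of factors; a trade-off between the two, like the one discussed in \cite{AG25}, would be of interest. Third, Theorem~\ref{thm:und} uses two controls, and we do not know whether strong controllability is decidable for a single control matrix of arbitrary rank.

\end{document}
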